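\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\qed}{\mbox{$\Box$}\medskip}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Learning in Closed Form:\\ A Characterization of Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine which hypotheses about a discrete domain can be scored in closed form. We assume only that the hypothesis does not depend on how the states of each variable are labeled. If every variable has at least four states, we show that some prior yields a closed-form marginal likelihood exactly when the hypothesis is a Bayesian network, possibly with some root nodes held uniform. The same conclusion holds if we ask for a rational maximum-likelihood estimator. The number four cannot be lowered. For hypotheses defined by any list of conditional-independence assertions, we obtain the characterization with no restriction on the number of states.
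\end{abstract}

\section{Introduction}

Heckerman and Geiger (1995) showed that the scoring metrics for discrete and Gaussian Bayesian networks are instances of one formula, the Be metric. If variable $x_i$ has parents $\Pi_i$, then the marginal likelihood of a database $D$ is
\[
\prod_{i=1}^n \frac{P(D^{\Pi_i,x_i})}{P(D^{\Pi_i})},
\]
where each term is the marginal likelihood of some columns of $D$ under a model with no structure. These terms are known explicitly, so a search procedure can score every candidate network exactly.

Many hypotheses of interest are not Bayesian networks. Examples include Markov random fields, chain graphs, ancestral graphs (Richardson and Spirtes, 2002), and networks with hidden variables. Such hypotheses are usually scored by approximation, and one may wonder whether a suitable prior would give them a formula too.

In this paper, we show that in discrete domains no prior does. Our main result (Theorem~\ref{thm:main}) assumes nothing about graphs or independence. It concerns an arbitrary set of distributions that is unchanged when the states of any variable are permuted. When each variable has at least four states, such a set has a closed-form metric only if it is a Bayesian network, possibly with uniform roots. The parent sets, the local parameters, and the absence of directed cycles are all consequences of the closed form. For sets defined by conditional independence, two states per variable suffice (Theorem~\ref{thm:ci}). For smooth models, both results persist if we allow finite sums of closed forms (Theorem~\ref{thm:sums}).

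The closest earlier work concerns maximum likelihood. Huh (2014), building on Kapranov (1991), found the algebraic form that a rational estimator must have. Duarte et al.\ (2021) adapted this result to statistical models. The resulting class is large: it contains all staged trees (Smith and Anderson, 2008) and other models as well. For undirected graphs, Geiger et al.\ (2006) showed that the estimator is rational only in the decomposable case; see also Coons and Sullivant (2021), and Am\'endola et al.\ (2024) for Gaussian undirected graphs. Theorem~\ref{thm:ci} carries the discrete result from undirected graphs to all independence models, and Theorem~\ref{thm:main} removes the reference to independence. On the Bayesian side, Geiger and Heckerman (1997) took the network models as given and characterized the prior. Here the prior is arbitrary, and we characterize the models.

Throughout, variable $x_i$ has a finite set of states $X_i=\{1,\ldots,r_i\}$ with $r_i\ge2$. We identify variables with their indices, so that the domain is $U=\{1,\ldots,n\}$. For $S\subseteq U$, we write $X_S=\prod_{i\in S}X_i$, and we put $X=X_U$. We use $\Delta$ to denote the set of positive distributions on $X$, and $\nu$ to denote the uniform distribution. Expectation under $\nu$ is written $E$. For $f,p\in\R^X$, we put $f\cdot p=\sum_x f_xp_x$ and $p^\perp=\{f:f\cdot p=0\}$. The indicator of the event $x_S=b$ is $\one_{S,b}$, and $p_S(b)=\one_{S,b}\cdot p$.

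A {\em network model} is specified by a directed acyclic graph on $U$ and a set $R$ of root nodes. It consists of all $q\in\Delta$ such that
\begin{equation}\label{eq:net}
q_x=\prod_{i\in R}\frac1{r_i}\ \prod_{i\notin R}q(x_i|x_{\Pi_i}).
\end{equation}
When $R$ is empty, we call it a {\em Bayesian-network model}.

Finally, we need the standard decomposition of a function into interactions. Let $\rho=\rho_1\otimes\cdots\otimes\rho_n$ be a product distribution. Let $V_T(\rho)$ be the space of functions of $x_T$ whose $\rho_i$-average over $x_i$ is zero for every $i\in T$. These spaces form an orthogonal decomposition of $L^2(\rho)$, and $E_\rho[\,\cdot\,|x_S]$ is the projection onto $\bigoplus_{T\subseteq S}V_T(\rho)$. We write $V_T=V_T(\nu)$.

Let $\Gamma_S=\prod_{i\in S}{\rm Sym}(X_i)$ and $\Gamma=\Gamma_U$. The spaces $V_T$ are absolutely irreducible and pairwise nonisomorphic under $\Gamma$. Hence every $\Gamma$-invariant subspace of $\R^X$ is a sum of some of them. We shall use the function
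\begin{equation}\label{eq:w}
w_T=\prod_{i\in T}\bigl(r_i\one[x_i=1]-1\bigr)\in V_T,
\qquad E\,w_T^3=\prod_{i\in T}(r_i-1)(r_i-2).
\end{equation}

\section{Bayesian Metrics for Arbitrary Models}

A {\em model} is a nonempty subset $M$ of $\Delta$ that is closed in $\Delta$. A {\em prior for $M$} is a probability measure $\pi$ on $\Delta$ whose support is $M$. It need not have a density. Suppose that a complete database has $m$ cases, of which $N_x$ are in state $x$. The {\em metric} of $\pi$ is the marginal likelihood
\[
P(N)=\int\prod_x q_x^{N_x}\,\pi(dq).
\]
The probability that the next case is $x$ equals $P(N+e_x)/P(N)$, where $e_x$ is a unit vector.

\begin{assumption}[Closed Form]\label{ass:cf}
There is a prior for $M$ such that, for every $x$, the ratio $P(N+e_x)/P(N)$ agrees with a rational function of $N$ outside some algebraic hypersurface.
\end{assumption}

\noindent
The assumption covers every metric obtained by multiplying and dividing polynomials in $N$, exponentials $c^{N_x}$, and gamma functions of arguments $h\cdot N+\alpha$ with $h$ an integer vector. In particular, it covers the metric of Cooper and Herskovits (1992) and the BDe metric. Every network model satisfies the assumption, because we may give the free conditional distributions in Equation~\ref{eq:net} independent Dirichlet priors.

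\begin{assumption}[Label Invariance]\label{ass:li}
If $q\in M$ and $\gamma\in\Gamma$, then $\gamma q\in M$.
\end{assumption}

\noindent
This assumption restricts the model and not the prior. It holds for every graphical model mentioned at the start of the paper. For example, it holds for the closure of the set of distributions that a network with hidden or selection variables induces on $U$, whether or not the number of hidden states is bounded. It typically fails for staged trees, which single out particular states.

\section{Rational Estimators}

For a positive vector $p$, let
\[
\psi(p)=\max_{q\in M}\ \sum_x p_x\log q_x .
\]
The maximum is attained. As $p$ ranges over a compact set of positive vectors, all maximizers stay in a compact subset of $\Delta$. The function $\psi$ is convex, and $\log q$ is a subgradient at $p$ whenever $q$ is a maximizer. Thus, for almost every $p$, there is a unique maximizer $\hat q(p)$, and $\nabla\psi(p)=\log\hat q(p)$.

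We say that $M$ is {\em rational on} an open set $O\subseteq\Delta$ if $\hat q$ agrees almost everywhere on $O$ with a rational map $F$. We call $F$ the {\em estimator}, and we extend it to be homogeneous of degree zero. We say that $M$ is {\em locally rational} if $\nu\in M$ and $M$ is rational on a neighborhood of $\nu$.

\begin{lemma}[Large-Sample Limit]\label{lem:limit}
Let $\hat q(p)$ be unique, and let $m\to\infty$ with $N/m\to p\in\Delta$. Then, for every prior for $M$ and every integer $l\ge0$,
\[
P(N+le_x)/P(N)\to\hat q_x(p)^l .
\]
Given Assumption~\ref{ass:cf}, $M$ is rational on $\Delta$.
\end{lemma}

\pf
Fix a neighborhood of $\hat q(p)$. There is an $\eta>0$ such that, for large $m$, the average log likelihood is below $\psi(p)-2\eta$ on the part of $M$ outside this neighborhood. It is above $\psi(p)-\eta$ on a smaller neighborhood, which has positive prior probability. The posterior therefore concentrates at $\hat q(p)$. The ratio in the lemma is the posterior mean of $q_x^l$, so the first claim follows.

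Now suppose that $P(N+e_x)/P(N)=A(N)/B(N)$, and let $A^\circ$ and $B^\circ$ be the homogeneous parts of highest degree of the polynomials $A$ and $B$. For almost every $p$, the ratio is asymptotic to $m^{\deg A-\deg B}A^\circ(p)/B^\circ(p)$. Its limit is finite and positive. Hence the degrees are equal, and $\hat q_x(p)=A^\circ(p)/B^\circ(p)$. \qed

The next lemma is essentially due to Kapranov (1991) and Huh (2014); see also Duarte et al.\ (2021). We include a proof because we need a local version for models that are not assumed to be algebraic.

\begin{lemma}[Horn Form]\label{lem:horn}
Let $M$ be rational on $O$. There is a unique finite set of nonzero, pairwise nonproportional vectors $h_j\in\mathbb{Z}^X$ such that
\begin{equation}\label{eq:horn}
F_x(p)=\lambda_x\prod_j(h_j\cdot p)^{h_{jx}}
\end{equation}
for some constants $\lambda_x$. These vectors sum to zero. For every $p\in O$, no $h_j\cdot p$ vanishes, and $F(p)$ is the unique maximizer.
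\end{lemma}

\pf
The function $\psi$ is locally Lipschitz, and its gradient is $\log F$ almost everywhere on the cone over $O$. Consequently, $\nabla\psi=\log F$ at all points of this cone where $F$ is regular and positive. The matrix $J_{xy}=\partial\log F_x/\partial p_y$ is therefore symmetric.

Factor $F_x=\lambda_x\prod_jf_j^{h_{jx}}$ over $\mathbb{C}$, where the $f_j$ are nonproportional irreducible homogeneous polynomials and each $h_j\ne0$. Symmetry gives
\[
\sum_j\frac{h_{jx}\,\partial_yf_j-h_{jy}\,\partial_xf_j}{f_j}=0 .
\]
Thus each $f_j$ divides its numerator. The numerator has lower degree, so it is zero. It follows that $\nabla f_j$ is everywhere parallel to $h_j$, and that $f_j$ is a polynomial in $h_j\cdot p$. Being homogeneous and irreducible, $f_j$ is a multiple of $h_j\cdot p$. This proves Equation~\ref{eq:horn}. Uniqueness follows from unique factorization, and $\sum_jh_j=0$ from homogeneity.

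If some $h_j\cdot p$ vanished in $O$, then it would vanish at a point of $O$ where the others do not. Some $F_x$ would have a zero or a pole there. This is impossible, because the maximizers are locally bounded away from zero and are at most one. So $F$ is regular and positive on $O$, the function $\psi$ is differentiable there, and the maximizer is unique. \qed

We call the $h_j$ the {\em rows} of $M$. By Equation~\ref{eq:horn},
\begin{equation}\label{eq:J}
J(p)=\sum_j\frac{h_jh_j^{\top}}{h_j\cdot p}.
\end{equation}
Suppose that $M$ is locally rational. Every $q\in M$ is its own maximizer, so $F\circ F=F$ near $\nu$. For $q\in M$ near $\nu$, define
\begin{equation}\label{eq:Q}
Q_qf=J(q)(qf)=\frac{d}{d\epsilon}\log F\bigl(q(1+\epsilon f)\bigr)\Big|_{\epsilon=0},
\end{equation}
where $qf$ is the pointwise product. The operator $Q_q$ is self-adjoint in $L^2(q)$ because $J$ is symmetric, and it is idempotent because $F\circ F=F$. That is, $Q_q$ is an orthogonal projection.

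\section{A Characterization for Independence Models}

In this section, we show that an estimator built from marginals must come from a network. We then give a condition under which the estimator is built from marginals. The first lemma is a converse to the Be metric. Its combinatorial part is a version of a theorem of Studen\'y and Haws (2013) on linear inequalities for network structures.

\begin{lemma}[Products of Marginals]\label{lem:prod}
Let $M$ be locally rational. Suppose that there are integers $u_S$, $S\subseteq U$, such that the rows of $M$ are the nonzero vectors $u_S\one_{S,b}$, $b\in X_S$. Then, for some network model,
\begin{equation}\label{eq:est}
F_x(p)=\prod_{i\in R}\frac1{r_i}\ \prod_{i\notin R}p(x_i|x_{\Pi_i}).
\end{equation}
\end{lemma}

\pf
We have $\sum_Su_S=0$ and $Q_\nu=\sum_Su_SE[\,\cdot\,|x_S]$. This projection acts on $V_{\{i\}}$ as the scalar $c_i=\sum_{S\ni i}u_S$, so $c_i\in\{0,1\}$. Let $R=\{i:c_i=0\}$. Because $F(\nu)=\nu$,
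\[
F_x(p)=\prod_{i\in R}\frac1{r_i}\ \prod_Sp_S(x_S)^{u_S}.
\]
The identity $\sum_xF_x=1$ is rational, so it holds throughout $\Delta$. In particular, $F_x\le1$ there.

Let ${\cal A}$ be a family of subsets of $U$ that is closed under supersets. We claim that
\begin{equation}\label{eq:up}
\sum_{S\in{\cal A}}u_S\ge0 .
\end{equation}
If $\emptyset\in{\cal A}$, then the sum is zero. Otherwise, fix a state $a\in X$. Give state $x$ weight $\epsilon$ if $\{i:x_i=a_i\}\in{\cal A}$ and weight one if not, and normalize to obtain $p$. As $\epsilon\to0$, the marginal $p_S(a_S)$ is of order $\epsilon$ for $S\in{\cal A}$ and of order one for all other $S$. The bound $F_a(p)\le1$ gives the claim.

Take $|u_S|$ copies of each set $S$, and call them positive or negative according to the sign of $u_S$. Given any collection of negative copies, apply Equation~\ref{eq:up} to the family of their supersets. The result is the condition of Hall's marriage theorem. Hence we can match the negative copies bijectively with the positive copies, so that each negative set $S$ is a proper subset of its partner $S'$.

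Variable $i$ lies in exactly $c_i$ of the differences $S'\setminus S$. Order each difference, and for $i\in S'\setminus S$ let $\Pi_i$ consist of $S$ and the predecessors of $i$. Give the variables in $R$ no parents. The chain rule applied to each ratio $p_{S'}/p_S$ yields Equation~\ref{eq:est}.

It remains to exclude directed cycles. Because $F(p)$ is a distribution, the entropies under $p$ satisfy
\[
H(x_U)\le\sum_{i\in R}\log r_i+\sum_{i\notin R}H(x_i|x_{\Pi_i}).
\]
By continuity, the inequality also holds when $p$ has zeros. Suppose that there is a cycle. Let $x_R$ be uniform, let all variables on the cycle equal one independent fair coin, and let the other variables be constant. Then the left side exceeds the right by $\log2$, a contradiction. \qed

\begin{lemma}\label{lem:recip}
The reciprocals of nonzero, pairwise nonproportional multilinear forms in the vectors $\rho_1,\ldots,\rho_n$ are linearly independent.
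\end{lemma}

\pf
We work over $\mathbb{C}$ and use induction on $n$. For $n=0$, there is at most one form. Let $n>0$, and suppose that $\sum_lc_l/g_l=0$. Take an irreducible factor $f$ of $g_1$. It is a multilinear form in a nonempty subset of the vectors. Multiplying by $f$ and restricting to the hypersurface $f=0$, we obtain
\[
\sum_{l:\ f\mid g_l}\frac{c_l}{g_l/f}=0 .
\]
The quotients $g_l/f$ are nonproportional multilinear forms in the remaining vectors, which are unconstrained on the hypersurface. By induction, $c_1=0$. The same argument applies to every $c_l$. \qed

\begin{lemma}[Rows from Product Distributions]\label{lem:rows}
Let $M$ be locally rational and contain all product distributions. Suppose that there is a family ${\cal C}$ such that $Q_\rho$ has range $\bigoplus_{T\in{\cal C}}V_T(\rho)$ for every product distribution $\rho$ near $\nu$. Define the integers $u_S$ by
\[
\sum_{S\supseteq T}u_S=\one[T\in{\cal C}]\qquad(T\subseteq U).
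\]
Then the rows of $M$ are the nonzero vectors $u_S\one_{S,b}$.
\end{lemma}

\pf
By the choice of the $u_S$, we have $Q_\rho=\sum_Su_SE_\rho[\,\cdot\,|x_S]$. Using Equations~\ref{eq:J} and \ref{eq:Q}, we get
\[
\sum_j\frac{h_jh_j^\top}{h_j\cdot\rho}
=\sum_{S,b}u_S\,\frac{\one_{S,b}\one_{S,b}^\top}{\one_{S,b}\cdot\rho}.
\]
Both sides are homogeneous of degree $-1$ in each $\rho_i$. The equation is therefore an identity of rational functions in the unconstrained vectors $\rho_i$. Nonproportional vectors $h$ give nonproportional multilinear forms $h\cdot\rho$. By Lemma~\ref{lem:recip}, the nonzero terms on the two sides agree one by one. Finally, a term $hh^\top/(h\cdot\rho)$ determines $h$. \qed

An {\em independence model} is the set of all $q\in\Delta$ that satisfy a given list of assertions $x_A\perp x_B\,|\,x_C$, where $A$, $B$, and $C$ are disjoint. The list is arbitrary, and the model is not assumed to be smooth. Our description of its tangent directions by interaction spaces follows Evans (2018), who used these spaces for hidden-variable models at the uniform distribution.

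\begin{theorem}[Independence Models]\label{thm:ci}
For an independence model $M$ in any finite domain, the following are equivalent:
\begin{enumerate}
\item $M$ satisfies Assumption~\ref{ass:cf}.
\item $M$ is rational on $\Delta$.
\item $M$ is a Bayesian-network model.
\end{enumerate}
Moreover, if $M$ is locally rational, then its estimator is given by Equation~\ref{eq:est} with $R=\emptyset$.
\end{theorem}

\pf
We begin with the last claim. The model contains every product distribution $\rho$. Say that an assertion {\em forbids} $T$ if $T\subseteq A\cup B\cup C$ and $T$ meets both $A$ and $B$. Let ${\cal C}$ be the family of nonempty sets that no assertion on the list forbids.

Let $T\in{\cal C}$ and $f\in V_T(\rho)$. For small $\epsilon$, the distribution $\rho(1+\epsilon f)$ satisfies each assertion. Indeed, if $T\not\subseteq A\cup B\cup C$, then its marginal on $A\cup B\cup C$ is that of $\rho$. Otherwise $T$ misses $A$ or $B$, and that set of variables is independent of all the others. Thus $F$ fixes this curve, and $Q_\rho f=f$.

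Conversely, each $s$ in the range of $Q_\rho$ is the logarithmic derivative of a curve in $M$ through $\rho$, by Equation~\ref{eq:Q}. Hence $E_\rho s=0$. Differentiating the logarithm of $q_{ABC}\,q_C=q_{AC}\,q_{BC}$ along the curve, we obtain
\[
E_\rho[s|x_{ABC}]+E_\rho[s|x_C]-E_\rho[s|x_{AC}]-E_\rho[s|x_{BC}]=0 .
\]
The left side is the sum of the components of $s$ on the sets that this assertion forbids. So these components vanish, and $Q_\rho$ has range $\bigoplus_{T\in{\cal C}}V_T(\rho)$. Lemmas~\ref{lem:rows} and \ref{lem:prod} give Equation~\ref{eq:est}. The set $R$ is empty because $F$ fixes the product distributions near $\nu$.

If $M$ is rational on $\Delta$, then $M=F(\Delta)$, and so (2) implies (3). Dirichlet priors show that (3) implies (1), and Lemma~\ref{lem:limit} shows that (1) implies (2). \qed

As an example, consider the ancestral graph $x_1\to x_2\leftrightarrow x_3\leftarrow x_4$, which asserts that $x_1\perp\{x_3,x_4\}$ and $x_4\perp\{x_1,x_2\}$. By Lemma~\ref{lem:rows}, a rational estimator would have to be
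\[
\frac{p_{1234}\ p_{12}\ p_{34}\ p_{14}}{p_{124}\ p_{134}}.
\]
The exponents of the sets $124$, $134$, and $1234$ sum to $-1$, contrary to Equation~\ref{eq:up}. Thus no prior for this model has a closed-form metric, even when the variables are binary.

\section{Local Parameters for a General Model}

When no independence assertions are given, we do not know the projections $Q_\rho$. We do not even know that $M$ contains any product distribution other than $\nu$. In this section, we show that every locally rational model nonetheless splits into factors whose parameters vary independently. No symmetry is needed.

The first lemma is closely related to the structure theory of toric varieties with dual defect (Curran and Cattani, 2007; Furukawa and Ito, 2021) and to the theorem of Lov\'asz (1977) on generic hyperplane sections of subspaces. We give a direct proof, which shows that the decomposition is canonical.

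Let $\mathbb{F}$ be the field of real rational functions of $p$, and let $\Lambda\subseteq\mathbb{F}^X$ be the kernel of $J$. For $v\in\Lambda$, put
\[
t_j(v)=\frac{h_j\cdot v}{h_j\cdot p}.
\]
We say that rows $j$ and $j'$ are in the same {\em block} if $t_j(v)=t_{j'}(v)$ for all $v\in\Lambda$. We write $t_k(v)$ for the common value on block $k$, and $L_k\subseteq\R^X$ for the span of the rows in that block.

\begin{lemma}[Blocks]\label{lem:blocks}
The rows in each block sum to zero, and the rank of $J$ over $\mathbb{F}$ is
\[
d=\sum_k(\dim L_k-1).
\]
\end{lemma}

\pf
We first show that, for all $s\ge1$ and $v_1,\ldots,v_s\in\Lambda$,
\begin{equation}\label{eq:powers}
\sum_jt_j(v_1)\cdots t_j(v_s)\,h_j=0 .
\end{equation}
The case $s=1$ says that $Jv_1=0$. Differentiating $v_1^\top Jv_2=0$ with respect to $p_x$ gives $v_1^\top(\partial_xJ)v_2=0$, which is the case $s=2$. For $w\in\Lambda$, let $D_w=\sum_xw_x\partial_x$. By the case $s=2$, we have $JD_wv=-(D_wJ)v=0$ for $v\in\Lambda$, so that $D_wv\in\Lambda$. Also,
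\[
D_wt_j(v)=t_j(D_wv)-t_j(v)t_j(w).
\]
Applying $D_w$ to Equation~\ref{eq:powers} therefore gives the same equation with the additional factor $t_j(w)$. This completes the induction.

We have $p\in\Lambda$ and $t_j(p)=1$, and the functions $j\mapsto t_j(v)$ separate the blocks. By interpolation, the indicator of a block is an $\mathbb{F}$-linear combination of products of these functions. Hence the rows of each block sum to zero.

Let $J_k$ be the part of Equation~\ref{eq:J} that comes from block $k$. Let $H_k$ be the set of $f$ in the $\mathbb{F}$-span of $L_k$ such that $f\cdot p=0$. Because $J_kp=0$, the range of $J_k$ lies in $H_k$. For $f$ in the $\mathbb{F}$-span of $L_k$ and $v\in\Lambda$, we have
\begin{equation}\label{eq:tk}
f\cdot v=t_k(v)\,(f\cdot p).
\end{equation}
So $H_k$ is orthogonal to $\Lambda$, and hence lies in the range of $J$. Consequently, the range of $J$ is $\sum_kH_k$.

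It remains to show that this sum is direct. If not, take a relation $\sum_{k\in C}f_k=0$ with $0\ne f_k\in H_k$ and $C$ minimal. Differentiating, we get $\sum_k\partial_xf_k=0$ and $(\partial_xf_k)\cdot p=-f_{kx}$. By Equation~\ref{eq:tk}, for each $v\in\Lambda$ and each $x$,
\[
0=\sum_{k\in C}(\partial_xf_k)\cdot v=-\sum_{k\in C}t_k(v)f_{kx}.
\]
Thus $\sum_kt_k(v)f_k=0$. By minimality, $t_k(v)$ is the same for all $k\in C$. But $C$ contains at least two blocks, a contradiction. \qed

The rows of a block are nonproportional and sum to zero, so $\dim L_k\ge2$. Each row has nonzero mean, by Lemma~\ref{lem:horn}. For a small $\epsilon>0$, define
\begin{align*}
W_k&=\{f\in L_k:Ef=0\},\\
Z_k&=\{f\in L_k:Ee^f=1,\ Ef^2<\epsilon\},\\
A_k&={\rm span}\{e^f-1:f\in Z_k\}.
\end{align*}
Then $Z_k$ is a smooth hypersurface in $L_k$, with tangent space $W_k$ at the origin. In particular, $0\ne W_k\subseteq A_k$. We also write
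\[
F(p)=\nu\exp\sum_k\phi_k(p),\qquad
\phi_k(p)=\sum_{j\ {\rm in\ block}\ k}h_j\log\frac{h_j\cdot p}{h_j\cdot\nu}.
\]

\begin{lemma}[Variation Independence]\label{lem:var}
Let $M$ be locally rational. For $p$ near $\nu$, we have $\phi_k(p)\in Z_k$, and $J_k(p)$ has range $L_k\cap p^\perp$. If $\epsilon$ is small enough, then for every nonempty set $C$ of blocks and all $a_k\in A_k$,
\begin{equation}\label{eq:orth}
E\prod_{k\in C}a_k=0 .
\end{equation}
\end{lemma}

\pf
Because $F\circ F=F$, the rank of $J(p)$ is at most that of $Q_{F(p)}$. The latter equals the trace of $Q_{F(p)}$, so it is constant near $\nu$. Taking $p$ generic, we see that $J(\nu)$ has rank at least $d$. On the other hand, the range of $J_k(p)$ lies in $L_k\cap p^\perp$, which has dimension $\dim L_k-1$. By Lemma~\ref{lem:blocks}, these inclusions are equalities at $\nu$, and hence near $\nu$.

The derivative of $\phi_k$ is $J_k$. By the constant-rank theorem, $\phi_k$ maps a neighborhood of $\nu$ onto a hypersurface $Z_k'\subseteq L_k$ through the origin. The map $p\mapsto(\phi_k(p))_k$ has rank at least $d$, which is the dimension of $\prod_kZ_k'$. Its image thus contains a neighborhood of the origin in that product. Since $F(p)$ sums to one,
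\[
E\prod_ke^{f_k}=1\qquad\mbox{for all small }f_k\in Z'_k .
\]
Setting all but one $f_k$ to zero shows that $Z_k'$ and $Z_k$ coincide near the origin. Setting any subset of them to zero and expanding the product, we obtain $E\prod_{k\in C}(e^{f_k}-1)=0$. Equation~\ref{eq:orth} follows by multilinearity. \qed

\section{A Characterization for Label-Invariant Models}

In the lemmas of this section, $M$ is locally rational and label invariant, and every $r_i\ge4$. We show that each block is a conditional distribution, attached to one state of a set of parents.

Because the maximizer is unique, $F$ commutes with $\Gamma$. Hence $\Gamma$ permutes the rows, the blocks, and the spaces $A_k$. We fix a block, drop its index from $L$, $W$, $Z$, and $A$, and let $K\subseteq\Gamma$ be its stabilizer. Norms and orthogonality refer to $L^2(\nu)$ unless we say otherwise. By Equation~\ref{eq:orth}, the functions in $A$ have mean zero, and
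\begin{equation}\label{eq:either}
\gamma A=A\ \mbox{ if }\gamma\in K,\qquad
\gamma A\perp A\ \mbox{ if }\gamma\notin K .
\end{equation}

\subsection{The Parents of a Block}

\begin{lemma}[Parents]\label{lem:parents}
There are a set $\Pi\subseteq U$ and a state $a\in X_\Pi$ such that $K$ consists of all relabelings that fix $a$.
\end{lemma}

\pf
Fix a variable $i$, put $r=r_i$, and let $E_i$ denote averaging over $x_i$. The sum of all transpositions $\sigma$ of $X_i$ acts as the scalar $\binom r2$ on functions that do not depend on $x_i$. It acts as $\binom r2-r$ on their orthogonal complement. Therefore, for $f\in A$ of norm one,
\begin{equation}\label{eq:count}
\sum_\sigma\|f-\sigma f\|^2=2r\,\|f-E_if\|^2\le2r .
\end{equation}
By Equation~\ref{eq:either}, each transposition outside $K$ contributes 2 to this sum. So there are at most $r$ such transpositions.

Call two states equivalent if they are equal or their transposition is in $K$. This is an equivalence relation with at most $r$ inequivalent pairs. Three or more classes would give at least $2r-3>r$ such pairs. Two classes of sizes $s$ and $r-s$ give $s(r-s)$ pairs. Hence there is one class, or there are two classes of sizes $1$ and $r-1$, or $r=4$ and there are two classes of size two.

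We exclude the last case. There, the four transpositions outside $K$ exhaust the bound in Equation~\ref{eq:count}. So every $f\in A$ has $E_if=0$ and is fixed by the other two transpositions. Thus $f$ is the product of $\chi(x_i)$ and a function of the other variables, where $\chi$ is $1$ on one class and $-1$ on the other.

The span of the spaces $\gamma A$, $\gamma\in\Gamma_{U\setminus i}$, is then $\chi\otimes A'$, where $A'$ is a nonzero $\Gamma_{U\setminus i}$-invariant space. By Equation~\ref{eq:w}, $A'$ contains a function $w$ with $Ew^3\ne0$. Let $\tau$ be a three-cycle of $X_i$. The functions $\chi$, $\tau\chi$, and $\tau^2\chi$ correspond to the three ways of splitting $X_i$ into pairs. They are orthogonal, and their product is a constant $\pm1$. Each of $\chi w$, $(\tau\chi)w$, and $(\tau^2\chi)w$ is a sum of elements of certain spaces $A_k$. The three sets of blocks involved are disjoint, because their spaces $A_k$ are nonzero and have different factors in $x_i$. By Equation~\ref{eq:orth}, the product of the three functions has mean zero. But this mean is $\pm Ew^3$, a contradiction.

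Let $\Pi$ be the set of variables with two classes, and let $a_i$ be the state that is alone in its class. The transpositions in $K$ generate the stabilizer of $a$. Every element of $K$ permutes these transpositions by conjugation, and so fixes $a$. \qed

\subsection{The Local Model of a Block}

Let $Y=U\setminus\Pi$, and let $\one_a$ denote the indicator of $a$ on $X_\Pi$.

\begin{lemma}[Locality]\label{lem:local}
There is a family ${\cal T}$ of subsets of $Y$, containing $\emptyset$, such that
\[
L=\one_a\otimes L',\qquad L'=\bigoplus_{T\in{\cal T}}V_T .
\]
\end{lemma}

\pf
First, for $i\in\Pi$, every function in $A$ is invariant under the permutations of $X_i\setminus\{a_i\}$. If not, then $A$ contains a function $f$ of norm one whose average over these permutations is zero. Such a function vanishes when $x_i=a_i$. Summing $\|f-\sigma f\|^2$ over the transpositions $\sigma$ that move $a_i$ then gives 2, whereas Equation~\ref{eq:either} gives $2(r_i-1)$. It follows that averaging a function in $A$ over $K$ is the same as taking its expectation given $x_\Pi$.

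Second, $A$ contains no nonzero $K$-invariant function. The translates of such a function by coset representatives of $K$ would be orthogonal, so their sum would be nonzero. But this sum is constant and has mean zero. Applying both observations to $e^f-1$, we obtain
\begin{equation}\label{eq:cond}
E[e^f|x_\Pi]=1\qquad(f\in Z).
\end{equation}

Let $g$ be the orthogonal projection of the constant $1$ onto $L$. Then $L=W\oplus\R g$ and $Eg>0$. The function $g$ is $K$-invariant, so it depends only on $x_\Pi$. Because $W$ is invariant under $\Gamma_Y$, we can write $W=\bigoplus_{T\subseteq Y}G_T\otimes V_T$, where each $G_T$ is a space of functions of $x_\Pi$. Differentiating Equation~\ref{eq:cond} shows that $G_\emptyset=0$. Since $W\ne0$, some other $G_T$ is nonzero.

Take any nonzero $t\in G_T$, and put $w=w_T$. The hypersurface $Z$ contains an analytic curve $s\mapsto s\,tw+c(s)g$, where $c(s)=c_2s^2+c_3s^3+\cdots$. By Equation~\ref{eq:cond}, for every $z\in X_\Pi$,
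\[
\log Ee^{s\,t(z)w}=-c(s)\,g(z).
\]
Comparing the coefficients of $s^2$ and $s^3$, we get
\[
t(z)^2\,Ew^2=-2c_2\,g(z),\qquad t(z)^3\,Ew^3=-6c_3\,g(z).
\]
Both moments are nonzero, and hence so are $c_2$ and $c_3$. Thus $t$ has the same support $B$ as $g$. Dividing one equation by the other shows that $t$ is constant on $B$, and then so is $g$. Therefore $g$ and every element of every $G_T$ are multiples of the indicator of $B$.

Finally, $K$ has $|X_\Pi|$ cosets, with representatives in $\Gamma_\Pi$. The corresponding translates of $tw$ are orthogonal. So $X_\Pi$ contains $|X_\Pi|$ disjoint translates of $B$, and $B$ is a single state. It is fixed by $K$, and hence equals $a$. \qed

Write the rows of the block as $h_j=\one_a\otimes h_j'$. Let $M'$ be the log-linear model that consists of all positive distributions $q$ on $X_Y$ with $\log q\in L'$.

\begin{lemma}[Local Estimator]\label{lem:loglin}
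The model $M'$ is locally rational, and its rows are the $h'_j$. For $q\in M'$ near the uniform distribution $\nu'$ on $X_Y$, the projection $Q'_q$ of this model has range $L'\cap q^\perp$.
\end{lemma}

\pf
For a distribution $p'$ near $\nu'$, put
\[
F'(p')=\nu'\exp\sum_jh'_j\log\frac{h'_j\cdot p'}{h'_j\cdot\nu'}.
\]
Let $p$ be the product of $p'$ and the uniform distribution on $X_\Pi$. Applying Equation~\ref{eq:cond} to $\phi_k(p)$ at $x_\Pi=a$, we see that $F'(p')$ sums to one. Thus $F'(p')\in M'$.

The derivative $J'(p')$ of $\log F'$ is symmetric, and it has range $L'\cap(p')^\perp$ by Lemma~\ref{lem:var}. Differentiating $\sum_yF'_y=1$ gives $J'(p')F'(p')=0$. Hence $f\cdot F'(p')=0$ whenever $f\in L'$ and $f\cdot p'=0$. Because $L'$ contains the constants, $f\cdot F'(p')=f\cdot p'$ for every $f\in L'$. These are the likelihood equations of a log-linear model, and their solution is the unique maximizer. \qed

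\begin{lemma}[Hierarchy]\label{lem:hier}
The family ${\cal T}$ is closed under subsets.
\end{lemma}

\pf
We first show that a minimal nonempty member $T$ of ${\cal T}$ is a singleton. Put $w=w_T$, and consider the relabelings of $Y$ that fix the state $(1,\ldots,1)$ of $x_T$. By minimality, the functions in $L'$ that are invariant under this group are spanned by $1$ and $w$. So, for small $\mu$, the estimate from the data $\nu'(1+\mu w)$ is proportional to $e^{sw}$ for some $s$.

Let $w_0$ be the least value of $w$, let $\delta$ be the greatest common divisor of the differences between its values, and put $z=e^{\delta s}$. Then $z$ is a product of integer powers of ratios of coordinates of the estimate, so it is a rational function of $\mu$. Write $Ee^{sw}=e^{sw_0}G(z)$, where $G$ is a polynomial with $G(0)\ne0$. The likelihood equation is
\[
\mu\,Ew^2=w_0+\delta\,\frac{zG'(z)}{G(z)} .
\]
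The right side is a rational function of $z$ with a rational inverse, so it has degree one. Thus $G$ has only one distinct root, and all of its coefficients are nonzero. That is, the values of $w$ form an arithmetic progression.

Suppose that $|T|\ge2$. The largest value of $w$ is $\beta=\prod_{i\in T}(r_i-1)$. There are at least two other values. Because $r_i\ge4$, all of the other values lie in $[-\beta/3,\beta/9]$. The top gap is then at least $8\beta/9$, and the next is at most $4\beta/9$. This is a contradiction.

Next, we show that if $\{i\}\in{\cal T}$ and $i\in T\in{\cal T}$, then $T\setminus i\in{\cal T}$. Suppose not, so that in particular $T\setminus i\ne\emptyset$. Let $q\in M'$ be the product of a nearly uniform distribution $\rho$ on $X_i$ and the uniform distribution on the other variables. The spaces $\R^{X_i}\otimes V_S$, $S\subseteq Y\setminus i$, are orthogonal in $L^2(q)$, and $L'$ is the sum of its intersections with them. For $S=T\setminus i$, the intersection is $V_{\{i\}}\otimes V_S$. The orthogonal complement of $V_{\{i\}}$ in $L^2(\rho)$ is spanned by $1/\rho$. Therefore,
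\[
Q'_q\,w_{T\setminus i}
=\left(1-\frac{r_i/\rho(x_i)}{\sum_b1/\rho(b)}\right)w_{T\setminus i}.
\]
Both sides are homogeneous rational functions of $\rho$ of degree zero. By Equation~\ref{eq:J}, the left side is a sum of fractions with linear denominators. In lowest terms, the right side has denominator $\sum_b\prod_{b'\ne b}\rho(b')$, of degree $r_i-1>1$. This polynomial is irreducible, since it is linear in $\rho(1)$ with coprime coefficients. Again we have a contradiction.

Let $Y_0=\{i:\{i\}\in{\cal T}\}$, and let $T\in{\cal T}$. By the second claim, $T\setminus Y_0\in{\cal T}$. If this set were nonempty, then by the first claim it would contain an element of $Y_0$. Hence $T\subseteq Y_0$, and the second claim gives the lemma. \qed

\subsection{The Network}

We now assemble the blocks.

\begin{theorem}[Characterization of Bayesian Networks]\label{thm:main}
Suppose that every variable has at least four states, and let $M$ be any model that satisfies Assumption~\ref{ass:li}. The following are equivalent:
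\begin{enumerate}
\item $M$ satisfies Assumption~\ref{ass:cf}.
\item $M$ is rational on $\Delta$.
\item $M$ is a network model.
\end{enumerate}
Moreover, if $M$ is locally rational, then its estimator is given by Equation~\ref{eq:est}.
\end{theorem}

\pf
Let $M$ be locally rational, and consider any block. By Lemma~\ref{lem:hier}, $L'$ is the sum of the spaces of all functions of $x_T$, $T\in{\cal T}$. These functions depend only on $x_{Y_0}$, so we may regard $M'$ as a model for the domain $Y_0$. It contains every product distribution $\rho$ on that domain, and
\[
L'\cap\rho^\perp=\bigoplus_{\emptyset\ne T\in{\cal T}}V_T(\rho).
\]
By Lemmas~\ref{lem:loglin} and \ref{lem:rows}, each $h_j'$ is a multiple of the indicator of a state of a subset of $Y_0$. Hence every row $h_j=\one_a\otimes h'_j$ of $M$ is an integer multiple of some $\one_{S,b}$. Because $\Gamma$ permutes the rows, the multiple depends only on $S$. Lemma~\ref{lem:prod} now gives Equation~\ref{eq:est}.

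If $M$ is rational on $\Delta$, then the unique maximizer $F(\nu)$ is $\Gamma$-invariant, so it equals $\nu$. Thus $M$ is locally rational, and $M=F(\Delta)$ is a network model. The other implications follow as in Theorem~\ref{thm:ci}. \qed

In particular, if no variable is uniform throughout $M$, then $M$ has a closed-form metric if and only if it is a Bayesian-network model. For example, in these domains a network with hidden or selection variables has a closed-form metric only if the closure of its set of observable distributions is a Bayesian-network model on the observed variables alone.

\section{Sharpness of the Assumptions}

We close by asking whether the conditions of Theorem~\ref{thm:main} can be weakened. The bound on the number of states cannot. For smooth models, the definition of closed form can.

\subsection{Variables with Two or Three States}

For two binary variables, consider the model
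\[
q(x_1,x_2)=\tfrac12\,\alpha(x_1+x_2),
\]
where addition is modulo two and $\alpha$ is any positive distribution. For two ternary variables, consider
\[
q(x_1,x_2)=\alpha(x_1+x_2)\,\beta(x_1-x_2),
\]
where arithmetic is modulo three and $\alpha$ and $\beta$ are any positive distributions. The second formula defines a distribution because $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ is a bijection.

Every permutation of two or three states has the form $x\mapsto\pm x+c$, so both models are label invariant. Independent Dirichlet priors on $\alpha$ and $\beta$ give closed-form metrics. In both models, the tangent space at $\nu$ is $V_{\{1,2\}}$. A network model whose tangent space contains $V_{\{1,2\}}$ has an arc, and so its tangent space also contains $V_{\{1\}}$ or $V_{\{2\}}$. Thus neither model is a network model. We do not classify the label-invariant models in domains with binary or ternary variables.

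\subsection{Finite Sums of Closed Forms}

Call a function $t(N)$ a {\em term} if, for each $x$, there is a rational function $g_x$ such that $t(N+e_x)=g_x(N)t(N)$ outside an algebraic hypersurface. Petkov\v{s}ek et al.\ (1996) regard a sum of a fixed number of such terms as a closed form. Finite mixtures of Dirichlet priors yield metrics of this kind. Mixtures also allow finite unions of models, so we need a condition that excludes unions.

\begin{theorem}[Finite Sums]\label{thm:sums}
Let $M$ be a model as in Theorem~\ref{thm:ci} or Theorem~\ref{thm:main}. Suppose that $M$ is a connected real-analytic submanifold of $\Delta$ that contains $\nu$. If the metric of some prior for $M$ is a finite sum of terms, then $M$ is a network model.
\end{theorem}

\pf
Fix $x$, and let $\Theta$ be the shift $N\mapsto N+e_x$, acting on functions. If the first term has ratio $g_1$, then $\Theta-g_1$ annihilates it. This operator multiplies each other term by a rational function, which gives either zero or a new term. Repeating the step, we find rational functions $g_1,\ldots,g_s$ such that
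\[
(\Theta-g_s)\cdots(\Theta-g_1)P=0
\]
outside a hypersurface.

Let $N/m\to p$, where $p$ is generic and $\hat q(p)$ is unique. For fixed $l$ and nonzero $g_k$, we have $g_k(N+le_x)\sim m^{d_k}g_k^\circ(p)$, where $d_k$ is an integer and $g_k^\circ$ is a nonzero rational function. Put $d_k=-1$ if $g_k=0$. Expand the equation, divide by $P(N)\prod_km^{\max(d_k,0)}$, and apply Lemma~\ref{lem:limit}. In the limit, we obtain
\[
\prod_{d_k>0}\bigl(-g_k^\circ(p)\bigr)\
\prod_{d_k=0}\bigl(\hat q_x(p)-g_k^\circ(p)\bigr)\
\prod_{d_k<0}\hat q_x(p)=0 .
\]
Hence, almost everywhere, $\hat q_x$ equals one of finitely many rational functions.

For $p=\nu$, the likelihood on $M$ has a unique and nondegenerate maximum at $\nu$. By the implicit function theorem, the maximizer is unique and analytic for $p$ near $\nu$. It agrees with one of the rational functions on a set of positive measure, and therefore throughout a neighborhood of $\nu$. So $M$ is locally rational.

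By Theorem~\ref{thm:ci} or \ref{thm:main}, $F$ is the estimator of a network model $M_0$. Near $\nu$, both $M$ and $M_0$ are the set of fixed points of $F$. By analytic continuation, the equation $F(q)=q$ holds throughout $M$, so $M\subseteq M_0$. The two manifolds have the same dimension, and hence $M$ is both open and closed in $M_0$. Because $M_0$ is connected, $M=M_0$. \qed

\section*{References}
\begin{description}
\item Am\'endola, C., Dinu, R. A., Micha{\l}ek, M., and Vodi\v{c}ka, M. (2024). On the maximum likelihood degree for Gaussian graphical models. arXiv:2410.07007.

\item Coons, J. I. and Sullivant, S. (2021). Quasi-independence models with rational maximum likelihood estimator. {\em Journal of Symbolic Computation}, 104:917--941.

\item Cooper, G. and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. {\em Machine Learning}, 9:309--347.

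\item Curran, R. and Cattani, E. (2007). Restriction of $A$-discriminants and dual defect toric varieties. {\em Journal of Symbolic Computation}, 42:115--135.

\item Duarte, E., Marigliano, O., and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. {\em Bernoulli}, 27:135--154.

\item Evans, R. J. (2018). Margins of discrete Bayesian networks. {\em Annals of Statistics}, 46:2623--2656.

\item Furukawa, K. and Ito, A. (2021). A combinatorial description of dual defects of toric varieties. {\em Communications in Contemporary Mathematics}, 23.

\item Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. {\em Annals of Statistics}, 25:1344--1369.

\item Geiger, D., Meek, C., and Sturmfels, B. (2006). On the toric algebra of graphical models. {\em Annals of Statistics}, 34:1463--1492.

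\item Heckerman, D. and Geiger, D. (1995). Learning Bayesian networks: A unification for discrete and Gaussian domains. In {\em Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence}. arXiv:1302.4957.

\item Huh, J. (2014). Varieties with maximum likelihood degree one. {\em Journal of Algebraic Statistics}, 5:1--17.

\item Kapranov, M. M. (1991). A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map. {\em Mathematische Annalen}, 290:277--285.

\item Lov\'asz, L. (1977). Flats in matroids and geometric graphs. In {\em Combinatorial Surveys}. Academic Press.

\item Petkov\v{s}ek, M., Wilf, H. S., and Zeilberger, D. (1996). {\em $A=B$}. A K Peters.

\item Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. {\em Annals of Statistics}, 30:962--1030.

\item Smith, J. Q. and Anderson, P. E. (2008). Conditional independence and chain event graphs. {\em Artificial Intelligence}, 172:42--68.

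\item Studen\'y, M. and Haws, D. (2013). On polyhedral approximations of polytopes for learning Bayesian networks. {\em Journal of Algebraic Statistics}, 4:59--92.
\end{description}

\end{document}
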